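# A Necessary and Sufficient Condition for Consistent Component Selection in Functional ANOVA Models with Unknown Design and Unrestricted Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a component of a functional ANOVA model can be selected consistently. The model has a fixed number of bounded components, each from a separable Banach function space or a more general union of balls. The design density is unknown but bounded above and away from zero. The errors have finite variance, and their law may depend on the predictors. A component can be selected if and only if oscillations of the other components cannot mask it, in a sense that we make precise. For additive models with two or more components, and designs subject only to an angle condition, selection is possible exactly when every ball obeys the uniform law of large numbers under every distribution. Whenever selection is possible, the nonnegative garrote achieves it at the rate of its initial estimate, up to $n^{-1/2}$ and at each fixed distribution. We also give nearly matching bounds on the smallest effect of a two-level factor that can be selected uniformly, under an overlap condition, when two or more other additive components come from an arbitrary ball.

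## 1 Introduction

Suppose that we observe $n$ independent copies of a response $Y$ and a vector of predictors $X$. A functional ANOVA model (Wahba, 1990) expresses $f(X)=E(Y|X)$ as

$$f=\mu+f_1+\dots+f_p, \tag{1}$$

where $f_1,\dots,f_p$ are the main effects and interactions retained in the model. In the additive model, $f_j$ depends on $X_j$ alone. Component selection asks which terms of (1) are present.

Consistent selection has been established under a variety of smoothness assumptions (Huang, Horowitz and Wei, 2010; Comminges and Dalalyan, 2012; Wahl, 2014). Yuan (2007) gave a result that does not refer to smoothness. If an initial estimate of the components converges at rate $\delta_n$, then the nonnegative garrote of Breiman (1995) selects consistently whenever its tuning parameter satisfies $\delta_n\ll\lambda\ll1$. He concluded that a suitably tuned garrote converts consistent estimation into consistent selection. His error bound is slower than $\delta_n$, and he asked whether selection must carry such a price in general.

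Consistent estimation needs no smoothness, but the choice of $\lambda$ above needs a known rate. This leaves open which models allow consistent selection at all. Some negative results concern rates of estimation or uniform validity (Ritov and Bickel, 1990; Robins and Ritov, 1997; Shah and Peters, 2020). Others concern conditional independence with no model for the regression function (Boeken, Skapinakis, Genin and Mooij, 2026). Le Cam and Schwartz (1960) and Dembo and Peres (1994) gave abstract topological criteria for consistent procedures, and we draw on their ideas. We know of no earlier characterization in terms of the component spaces.

In this paper we give one, for bounded components, an unknown design, and errors whose law may depend on $X$. The main results are as follows.

- When the design density is bounded above and away from zero, a component can be selected if and only if it is not *masked* by the others (Theorem 2). Interactions are allowed.
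- For additive models under an angle condition, consistent selection is equivalent to the Glivenko–Cantelli property. It is also equivalent to the existence of an estimate with a data-driven rate, which is a converse to Yuan's theorem (Theorem 3).
- For a two-level factor with overlap and at least two other additive components, the minimax selection rate has the same exponent as the uniform law of large numbers (Theorem 4 and Corollary 1).

These results answer Yuan's question at each fixed distribution. Either no procedure selects consistently, or the garrote does so with no loss in any rate down to $n^{-1/2}$. The first case already occurs for additive models with continuous components.

Section 2 describes the model and the garrote, and Section 3 treats its tuning. The main results are in Section 4 and examples are in Section 5. Section 6 discusses their scope. All proofs are in the appendix.

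## 2 Method

Let $X$ take values in a standard Borel space, and let $EY^2<\infty$. Call a uniformly bounded class $F$ of measurable functions a *ball* if it has two properties.

1. It contains $\sum_k a_kg_k$ whenever $g_k\in F$ and $\sum_k|a_k|\le1$.
2. Every member is the pointwise limit of a sequence from one countable subclass.

Each $f_j$ lies in a linear space $H_j=\bigcup_{r\ge1}F_{jr}$, where the $F_{jr}$ are increasing balls and $F_{jr}$ is bounded by $r$. This covers every separable Banach space whose norm dominates the supremum norm. It also covers unions such as the Hölder functions of unknown exponent. Write

$$M_r=\Big\{\mu+\sum_jg_j:\ |\mu|\le r,\ g_j\in F_{jr}\Big\},\qquad H=\bigcup_rM_r,$$

and let $M_r^{-j}$ be the subset of $M_r$ obtained by taking $g_j=0$.

The *design* is the law of $X$, and $\|g\|$ is the standard deviation of $g(X)$. We assume the usual angle condition: for some unknown finite $\kappa$,

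$$\sum_j\|g_j\|^2\le\kappa\Big\|\sum_jg_j\Big\|^2\qquad\text{for all }g_j\in H_j. \tag{2}$$

The components are then unique up to constants, so $S=\{j:\|f_j\|>0\}$ is well defined. A procedure $\hat S$ is *consistent* on a family of distributions if $P(\hat S=S)\to1$ for each member.

Let $\tilde f_j\in H_j$ be initial estimates from an independent sample, obtained for instance by splitting the data. Let $y$ and $z_j$ be the centered vectors of responses and of values of $\tilde f_j$. Write $\langle\cdot,\cdot\rangle_n$ for the Euclidean inner product divided by $n$. The garrote estimate is $\hat f_j=d_j\tilde f_j$, where $d$ minimizes

$$\frac12\Big\|y-\sum_jd_jz_j\Big\|_n^2+\lambda\sum_jd_j\qquad\text{subject to }d\ge0. \tag{3}$$

## 3 Tuning the Solution Path

Any selection procedure $\hat S$ can be used to tune (3). Among the values $\lambda=2^{-i}\in[1/n,1]$, take the smallest at which (3) has a minimizer with support $\hat S$, and use that minimizer. If there is none, take $\lambda=1$. Put

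$$t_n=\max_j\|\tilde f_j-f_j\|+n^{-1/2}.$$

**Theorem 1** *In the model of Section 2, there is an initial estimate with $t_n\to0$ in probability under every distribution. For any initial estimate with $t_n\to0$ in probability, the following hold at a fixed distribution.*

*(i) There are $c>0$ and $\lambda_0=O_p(t_n)$ such that, with probability tending to one, the minimizer of (3) is unique and has support $S$ for all $\lambda\in(\lambda_0,c]$.*

*(ii) If $P(\hat S=S)\to1$, the garrote tuned by $\hat S$ has support $S$ with probability tending to one, and $\max_j\|\hat f_j-f_j\|=O_p(t_n)$.*

This is a simple sharpening of Theorem 2 of Yuan (2007). For linear models, it is already known that the garrote need not lose in rate (Zou, 2006; Zhang, Jeng and Liu, 2008). Theorem 1 shows that the path contains a good estimate whatever the spaces $H_j$ are. It remains to decide whether the data can locate it.

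## 4 Asymptotic Properties

### 4.1 An exact criterion

Fix a probability measure $\nu$ satisfying (2). The standard choice is Lebesgue measure on a cube, with the ANOVA side conditions imposed on the $H_j$. Let $\mathcal P(\nu)$ consist of all distributions with $f\in H$, $EY^2<\infty$, and a design whose $\nu$-density $q$ is bounded above and away from zero. The bounds are unknown, and all these designs satisfy (2). The symbol $\rightharpoonup$ denotes weak convergence in $L^2(\nu)$.

**Definition** Component $j$ is *masked* if there are a sequence $g_k$ in a single $M_r^{-j}$, a function $h\in H$ whose $j$th component is nonconstant under $\nu$, and a constant $C$, such that

$$g_k\rightharpoonup g,\qquad|g_k-g|\rightharpoonup a,\qquad|h-g|\le Ca\quad\nu\text{-a.e.} \tag{4}$$

The function $a$ is the local amplitude at which the $g_k$ oscillate about their limit. Thus (4) says that some function containing component $j$ lies within a band traced out by functions that omit it.

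**Theorem 2** *Whether $j\in S$ can be decided consistently on $\mathcal P(\nu)$ if and only if component $j$ is not masked.*

*Moreover, suppose that $j$ is masked and $0<\delta\le1$. Let $\hat S$ satisfy $P(j\in\hat S)\to1$ for every distribution in $\mathcal P(\nu)$ with $j\in S$. Then some distribution in $\mathcal P(\nu)$ has $j\notin S$, $Y\in\{-1,1\}$, $|q-1|\le\delta$, and*

$$\limsup_{n\to\infty}P(j\in\hat S)=1.$$

The failure occurs at one fixed distribution, and under arbitrarily weak dependence when $\nu$ is a product measure. When a component is masked, the garrote path is still consistent by Theorem 1, but no tuning rule is consistent on $\mathcal P(\nu)$.

### 4.2 Additive models

When the marginal distributions may also vary, the criterion takes a classical form. A class $F$ is *universally Glivenko–Cantelli* if $\sup_{g\in F}|P_ng-Pg|\to0$ almost surely for every $P$, where $P_n$ is the empirical measure.

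**Theorem 3** *Let $X=(X_1,\dots,X_p)$ with $p\ge2$. Suppose that each $H_j$ consists of functions of $X_j$ and contains a nonconstant function. On the family of all distributions with $f\in H$, $EY^2<\infty$ and (2), the following are equivalent.*

*(a) A consistent selection procedure exists.*

*(b) There are estimates $\tilde f_j\in H_j$ and a positive statistic $\hat\delta_n$ such that, under every distribution, $\hat\delta_n\to0$ in probability and $\max_j\|\tilde f_j-f_j\|=O_p(\hat\delta_n)$.*

*(c) Every $F_{jr}$ is universally Glivenko–Cantelli.*

*Now fix a product measure $\nu$ under which each $H_j$ contains a nonconstant function, and keep only the designs whose $\nu$-density is bounded above. The equivalence then holds with a nonrandom sequence $\delta_n$ in (b), and with total boundedness in $L^2(\nu)$ in (c).*

In the second setting, Yuan's assumption of a known rate is therefore necessary for any method of selection.

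### 4.3 The smallest selectable effect

The connection with the law of large numbers is also quantitative. Let $F$ be any ball bounded by one, let $p\ge3$, and consider

$$f=\mu+\theta W+f_2(X_2)+\dots+f_p(X_p),\qquad|\mu|\le1,\quad f_j\in F, \tag{5}$$

where $W\in\{-1,1\}$. Assume $\mathrm{Var}(Y|X)\le1$ and, in place of (2), the overlap condition

$$1/4\le P(W=1\,|\,X_2,\dots,X_p)\le3/4. \tag{6}$$

Let $\rho_n$ be the infimum of the $\rho$ for which some test separates $\theta=0$ from $|\theta|\ge\rho$, with both error probabilities at most $1/4$ uniformly over these distributions.

Let $\gamma(D)$ be the supremum of the $t$ for which the restrictions of $F$ to some $D$ points contain $[-t,t]^D$. This is the largest amplitude at which $F$ can interpolate arbitrary values at $D$ points. We round its argument up when necessary.

**Theorem 4** *Consider (5) and (6) with $p\ge3$ and $\mathrm{Var}(Y|X)\le1$. There are positive constants $c,C,n_0$, depending only on $p$, such that for every ball $F$ bounded by one and every $n\ge n_0$,*

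$$c\Big\{n^{-1/2}+\frac{\gamma(nL_n)}{L_n}\Big\}\le\rho_n\le C\Big\{n^{-1/2}+\gamma\Big(\frac{cn}{\log n}\Big)\Big\},$$

*where $L_n=\exp(C\sqrt{\log n\log\log n})$. For any fixed $\delta\in(0,1/2]$, the lower bound also holds for independent standard normal errors and designs whose density with respect to some product measure is within $\delta$ of one. Its constants then depend on $\delta$ as well.*

Define the rate in the uniform law of large numbers by $U_n=\sup_PE\sup_{g\in F}|P_ng-Pg|$.

**Corollary 1** *In the setting of Theorem 4, let $0<\tau\le1/2$. Then $\rho_n\le n^{-\tau+o(1)}$ if and only if $U_n\le n^{-\tau+o(1)}$.*

In this setting, no method can remove empirical process conditions on the nuisance components. This includes methods that split the sample.

The upper bound combines the linear procedures of Donoho (1994) with a small-ball argument (Mendelson, 2015). The lower bound hides a correlation between the design and the nuisance components, as Robins, Tchetgen Tchetgen, Li and van der Vaart (2009) did for Hölder classes. Related bounds with a subpolynomial gap appear in Aronow and Lopatto (2026). We place the correlation at the two ends of a long chain, an idea suggested by the lower bounds for linear models of Kong and Valiant (2018) and Verzelen and Gassiat (2018). Blais, Ferreira Pinto and Harms (2021) used shattered sets for lower bounds in property testing.

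## 5 Examples

In the first three examples, $\nu$ is Lebesgue measure.

**Smooth components.** Suppose that all balls are totally bounded in $L^2(\nu)$. Then $a=0$ in (4), so $h$ is a norm limit of functions that omit component $j$. By (2), nothing is masked. This covers tensor product Sobolev spaces and Hölder spaces of unknown exponent.

**Continuous components.** Suppose that one ball of $H_2$ contains all the functions $\cos(2\pi kx_2)$. This holds for continuous functions, and even for absolutely convergent Fourier series. These functions give $g=0$ and $a=2/\pi$ in (4). Hence every other component whose space contains a nonconstant function is masked, however smooth that space is.

**Local roughness and interactions.** Consider $f=\mu+f_1(x_1)+f_2(x_2)$, where $f_1$ is in a Sobolev space and $f_2$ is continuous on $[0,1]$ and Lipschitz on $[1/2,1]$. For $j=1$, the amplitude in (4) vanishes on $x_2>1/2$, which forces the first component of $h$ to be constant. For $j=2$ it vanishes everywhere. So both components can be selected on $\mathcal P(\nu)$, although the balls of $H_2$ are not totally bounded.

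Now add a Sobolev interaction to the model. Let $\chi\ge0$ be a smooth bump supported in $(0,1/2)$, and let $\psi\ne0$ be smooth with mean zero. Then $g_k=\chi(x_2)\cos(2\pi kx_2)$ and $h=\psi(x_1)\chi(x_2)$ satisfy (4). Both the interaction and the main effect of $X_1$ are now masked.

**Functional predictors.** Balls of bounded Lipschitz functions on an infinite-dimensional separable Hilbert space are universally Glivenko–Cantelli, so Theorem 3 gives consistent selection. Interpolation at orthonormal points keeps $\gamma(D)$ bounded away from zero, so Theorem 4 rules out every polynomial rate that is uniform over distributions.

## 6 Conclusion

We have characterized consistent component selection for a fixed number of bounded components, with unknown design and unrestricted error law. Under these conditions selection can be impossible although estimation is consistent. When it is possible, the garrote achieves it.

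The results have limits. The impossibility statements in Theorems 2 and 3 use binary responses, and make no claim about the narrower model with errors independent of $X$. Theorem 1 concerns a fixed distribution, and the maximal risk of a sparse estimate is a separate matter (Leeb and Pötscher, 2008). Theorem 4 treats a two-level factor, needs two other components for its lower bound, and leaves subpolynomial gaps. Finally, our general procedures establish what is possible and need not be fast to compute.

## Appendix

### Proof of Theorem 1

Put $\ell_g=g^2-2Yg$, so that $P\ell_g-P\ell_f=E(g-f)^2$. By the second property of a ball and dominated convergence, one countable subset of $H$ is dense in $L^2(P)$ for every design. List it with its $k$th member in $M_k$, inserting zeros if necessary, and minimize $P_n\ell_g$ over the first $\lfloor\log n\rfloor$ members.

For any list of at most $\log n$ functions in $M_{\lfloor\log n\rfloor}$, Chebyshev's inequality gives

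$$\max_g|(P_n-P)\ell_g|=O_p(n^{-1/2}\log^3n). \tag{7}$$

The minimizer is therefore consistent for $f$. By (2), so are its components.

Now take any consistent initial estimate, and let $\zeta_j$ be the centered vector of values of $f_j$. Conditioning on the initial sample gives $\|z_j-\zeta_j\|_n=O_p(t_n)$. Also, $\langle\zeta_j,y-\sum_l\zeta_l\rangle_n=O_p(n^{-1/2})$. Hence

$$b=\Big(\big\langle z_j,\ y-\sum_{l\in S}z_l\big\rangle_n\Big)_{j\in S}=O_p(t_n).$$

The matrix $\Gamma=(\langle z_j,z_l\rangle_n)_{j,l\in S}$ converges to the covariance matrix of the nonzero components, which is positive definite by (2). The stationary point of (3) supported on $S$ is

$$d_S=\mathbf 1+\Gamma^{-1}(b-\lambda\mathbf 1). \tag{8}$$

For some $c>0$, with probability tending to one, this vector is positive for all $0<\lambda\le c$. Comparing it with $d=0$ shows that its residual has norm at most $\|y\|_n$. Thus the Karush–Kuhn–Tucker inequalities outside $S$ hold strictly when

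$$\lambda>\lambda_0:=\max_{j\notin S}\|z_j\|_n\|y\|_n=O_p(t_n).$$

All minimizers have the same fitted vector, so they all vanish outside $S$ and equal (8). This proves (i).

With probability tending to one, $\hat S=S$ and the tuning rule chooses $\lambda\le2\max(\lambda_0,1/n)$. Its minimizer has support $S$ and so satisfies (8). Hence $d_S-\mathbf 1=O_p(t_n)$, which proves (ii). ∎

### Proof of Theorem 2

**Masked components.** Suppose that (4) holds. After rescaling, assume $|g_k|\le1$, $|h|\le1$ and $C\ge1$. By Mazur's lemma, there are convex combinations $\bar g_k$ of the $g_k$ that converge to $g$ in norm. Pass to a subsequence along which $\operatorname{sign}(g_k-g)\rightharpoonup s$, and set

$$v_k=\{\operatorname{sign}(g_k-g)-s\}\,\frac{h-g}{2Ca},$$

with $0/0=0$. Then $|v_k|\le1$, and

$$v_k\rightharpoonup0,\qquad v_k\bar g_k\rightharpoonup0,\qquad v_kg_k\rightharpoonup\frac{h-g}{2C}.$$

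For $0<b\le1$, define

$$u_k(b)=b(g_k-\bar g_k)+\frac{b^2}{2C}\bar g_k.$$

This function lies in $2bM_r^{-j}$ and is bounded by $2b$. For any bounded $q$ and $m$, the preceding limits give

$$q(1+bv_k)\rightharpoonup q,\qquad q(1+bv_k)\{m+u_k(b)\}\rightharpoonup q\Big(m+\frac{b^2h}{2C}\Big). \tag{9}$$

For positive $q$ and $|m|\le1$, let $P[q,m]$ be the law with design density $q/\int q\,d\nu$, response $Y\in\{-1,1\}$ and regression function $m$. Its density with respect to $\nu$ times the uniform law on signs is $q(1+ym)/\int q\,d\nu$.

By (9), the densities of $P[q(1+bv_k),\,m+u_k(b)]$ converge weakly to that of $P[q,\,m+b^2h/(2C)]$. They are uniformly bounded, and product functions span a dense subspace of $L^2$ of a product measure. So their $n$-fold products converge weakly too. For fixed $n$, the probability of every event therefore converges as $k\to\infty$.

Start with $q_1=1$, $m_1=0$ and $b_1=\delta/10$. At step $i$, the law $P[q_i,\,m_i+b_i^2h/(2C)]$ has $j\in S$. Choose $n_i\ge i$ such that $P(j\in\hat S)>1-1/i$ under this law at sample size $n_i$. Then choose $k$ so large that the same inequality holds under $P[q_{i+1},m_{i+1}]$, where

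$$q_{i+1}=q_i(1+b_iv_k),\qquad m_{i+1}=m_i+u_k(b_i).$$

Finally put $b_{i+1}=\min\{b_i/2,\ 1/(in_i)\}$.

Since $\sum_ib_i\le\delta/5$, all regression functions used are bounded by one, and all normalized densities are within $\delta$ of one. The sequences converge uniformly to $q_\infty$ and $m_\infty$. The first property of a ball gives $m_\infty\in M_r^{-j}$, so $j\notin S$ under $P[q_\infty,m_\infty]$.

This law is within $O(b_{i+1})$ of $P[q_{i+1},m_{i+1}]$ in total variation. Their $n_i$-fold products are therefore within $O(1/i)$. Hence $P(j\in\hat S)\to1$ along the sequence $n_i$. This proves the second assertion, and with it necessity.

**Unmasked components.** Following Dembo and Peres (1994), we cover the two hypotheses by countably many closed sets. Choose functions $e_l$, bounded by one, whose span is dense in $L^2(\nu)$. Define the square-summable sequence

$$\Theta(q,f)=\Big(2^{-l}\!\int e_lq\,d\nu,\ \ 2^{-l}\!\int e_lqf\,d\nu\Big)_{l\ge1}.$$

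Its empirical version $\hat\Theta=(2^{-l}P_ne_l,\ 2^{-l}P_nYe_l)_{l\ge1}$ has error $O_p(n^{-1/2})$ in $\ell^2$. For uniformly bounded pairs, $\Theta(q_k,g_k)\to\Theta(q,f)$ implies $q_k\rightharpoonup q$ and $q_kg_k\rightharpoonup qf$. Let $Q_r$ be the set of densities between $1/r$ and $r$.

Let $N_r$ be the closure of $\Theta(Q_r\times M_r^{-j})$. These sets cover the distributions with $j\notin S$. Conversely, suppose that a distribution in $\mathcal P(\nu)$ has $\Theta(q,f)\in N_r$, with approximating pairs $(q_k,g_k)$. Pass to a subsequence with $g_k\rightharpoonup g$ and $|g_k-g|\rightharpoonup a$. Then

$$q_k(g_k-g)\rightharpoonup q(f-g).$$

Since $q_k\le r$ and $q\ge1/r$, it follows that $|f-g|\le r^2a$. Component $j$ is not masked, so $f_j$ is constant.

Next take a countable subset of $H$ that is dense in $L^2(\nu)$. For each member $f^\circ$ whose $j$th component has $\nu$-standard deviation $\sigma>0$, and each $r$, let $A(f^\circ,r)$ be the closure of

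$$\Big\{\Theta(q,f):\ q\in Q_r,\ f\in M_r,\ \|f-f^\circ\|_{L^2(\nu)}\le\frac{\sigma}{2r^2\sqrt\kappa}\Big\},$$

where $\kappa$ is the constant in (2) for $\nu$. These sets cover the distributions with $j\in S$. Conversely, if $\Theta(q,f)\in A(f^\circ,r)$, then $q(f-f^\circ)$ is a weak limit of functions of norm at most $\sigma/(2r\sqrt\kappa)$. Thus $\|f-f^\circ\|_{L^2(\nu)}\le\sigma/(2\sqrt\kappa)$. By (2), $f_j$ has $\nu$-standard deviation at least $\sigma/2$.

List all the sets $N_r$ and $A(f^\circ,r)$ in one sequence. Find the first within distance $n^{-1/4}$ of $\hat\Theta$, and select $j$ if it is of the second kind. The first set containing the true $\Theta$ has finitely many predecessors, each at positive distance from $\Theta$. That set is therefore chosen with probability tending to one, and we have shown that it gives the correct answer. ∎

### Proof of Theorem 3

**(a) implies (c).** We use the following theorem of van Handel (2013). A uniformly bounded class of measurable functions on a standard Borel space, separable under pointwise convergence, is universally Glivenko–Cantelli if and only if it is totally bounded in $L^1(P)$ for every $P$.

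If (c) fails, some $F_{lr}$ thus contains a sequence $g_k$ that is uniformly separated in $L^1(\nu_l)$, for some law $\nu_l$ of $X_l$. Pass to a subsequence with $g_k\rightharpoonup g$ and $|g_k-g|\rightharpoonup a$. Separation gives $\int a\,d\nu_l>0$. Condition $\nu_l$ on a set $\{a\ge a_0\}$ of positive probability, where $a_0>0$. This preserves both weak limits.

Choose $j\ne l$ and a law for $X_j$ under which some $h\in H_j$ is nonconstant. Complete these two marginals to a product measure, which satisfies (2). Since $h-g$ is bounded and $a\ge a_0$, condition (4) holds. Theorem 2 now contradicts (a).

In the second setting, apply the same argument to the marginals of $\nu$. The resulting designs have bounded $\nu$-densities.

**(c) implies (b).** With independent random signs $\epsilon_i$, put

$$Z_r=\sup_{g\in M_r}|(P_n-P)\ell_g|,\qquad R_r=E_\epsilon\sup_{g\in M_r}\Big|\frac1n\sum_i\epsilon_i\ell_g(X^{(i)},Y^{(i)})\Big|.$$

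Symmetrization gives $EZ_r\le2ER_r$. The envelope of the losses is $O(r^2(1+|Y|))$, so the Efron–Stein inequality bounds both variances by $O(r^4/n)$. By Chebyshev's inequality and a union bound, with probability tending to one,

$$Z_r\le2R_r+n^{-1/4}\qquad\text{for all }r\le\log n.$$

For fixed $r$, condition (c) makes the Rademacher average of $M_r$ tend to zero. By the contraction inequality, so does the contribution to $R_r$ from observations with $|Y|\le T$, for any fixed $T$. The remaining contribution has expectation at most a constant times $E(1+|Y|)1\{|Y|>T\}$. Hence $R_r\to0$ in probability.

Let $\hat r$ be the largest $r\le\log n$ with $R_r\le1/r$, or one if there is none. Then $\hat r\to\infty$ in probability. Let $\tilde f$ minimize $P_n\ell_g$ over $M_{\hat r}$ to within $1/n$. It can be chosen measurably from a countable subclass. With probability tending to one, $f\in M_{\hat r}$ and

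$$\|\tilde f-f\|^2\le2Z_{\hat r}+1/n\le5/\hat r.$$

By (2), statement (b) holds with $\hat\delta_n=\hat r^{-1/2}$.

In the second setting, let $r_n\le\log n$ tend to infinity so slowly that $M_{r_n}$ contains a $1/r_n$-net in $L^2(\nu)$ with at most $\log n$ members. Minimize $P_n\ell_g$ over this net. By (7), (2) and the bound on the density, statement (b) holds with $\delta_n=1/r_n$.

**(b) implies (a).** Compute $\tilde f_j$ and $\hat\delta_n$ on half of the data. Run the garrote on the other half with $\lambda=(\hat\delta_n+n^{-1/2})^{1/2}$, and apply Theorem 1(i). ∎

### Proof of Theorem 4

**Upper bound.** A finite set is $t$-shattered if, for some levels at its points, members of $F$ realize every pattern of lying at least $t$ above or at least $t$ below those levels. Let $v(t)$ be the largest size of such a set. Mendelson and Vershynin (2003, Theorem 1) show that, for $0<t<1$, a class bounded by one has $L^2(P)$ covering number at most $(2/t)^{Kv(c_0t)}$ at radius $t$. Here $K$ and $c_0$ are absolute constants.

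If $D$ points are $t$-shattered by a ball, then $\gamma(D)\ge t$. Indeed, for each sign pattern $\sigma$, half the difference of the functions realizing $\sigma$ and $-\sigma$ satisfies $\sigma_ig(x_i)\ge t$ for all $i$. The convex hull of these restrictions contains $[-t,t]^D$.

Put $\rho=C\{n^{-1/2}+\gamma(cn/\log n)\}$, and condition on the observed values of $X_2,\dots,X_p$. Let $\mathcal G\subset\mathbb R^n$ be the closure of the set of vectors of values of $\mu+f_2+\dots+f_p$. It is symmetric and convex. Cover each of its $p$ summands at radius $\rho/(16p)$. For large $C$, small $c$ and large $n$, this gives a $\rho/8$-net of $2\mathcal G$ in $\|\cdot\|_n$ with at most $e^{n/64}$ points.

Let $w$ be the observed vector of signs. For fixed $g$, the events $w_ig_i\le0$ are independent, and each has probability at least $1/4$ by (6). By Hoeffding's inequality, at least $n/8$ of them occur, except with probability $e^{-n/32}$. In that case $\|\rho w-g\|_n\ge\rho/\sqrt8$. A union bound shows that, except with probability $e^{-n/64}$,

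$$\inf_{g\in2\mathcal G}\|\rho w-g\|_n\ge\rho/5.$$

Let $e$ be the Euclidean unit vector pointing to $\rho w$ from its projection on $2\mathcal G$, and put $B=\sup_{g\in\mathcal G}e'g$. Then

$$\rho\,e'w\ge2B+\rho\sqrt n/5.$$

Given the predictors, $\sum_ie_iY^{(i)}$ has variance at most one. Its mean has absolute value at most $B$ if $\theta=0$, and at least $B+\rho\sqrt n/5$ if $|\theta|\ge\rho$. Select $W$ when the absolute value of this statistic exceeds $B+\rho\sqrt n/10$. Each error probability is at most $e^{-n/64}+100/(n\rho^2)\le1/4$.

**Lower bound.** The term $n^{-1/2}$ follows by comparing two normal means with the other components zero. For the second term we use only $X_2$ and $X_3$, holding the remaining predictors constant. Put

$$m=\Big\lceil\sqrt{\frac{\log n}{\log\log n}}\Big\rceil,\qquad D=\lceil4mn^{1+2/m}\rceil,\qquad T=4\sqrt{\log D},\qquad\eta=\frac{\delta}{32mT^2}.$$

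We may assume $\gamma(D)>0$. Choose points $x_1,\dots,x_D$ on which $F$ realizes every vector bounded by $\gamma(D)/2$.

*Step 1: a chain.* Let $\xi_0$ be a random sign, and let $\xi_1,\dots,\xi_{2m}$ be standard normal, all independent. Define

$$G_l=\xi_l-\eta\xi_{l-1},\qquad\alpha=(G_1,G_3,\dots,G_{2m-1}),\qquad\beta=(G_2,G_4,\dots,G_{2m}).$$

The triple $(\xi_0,\alpha,\beta)$ determines the chain, and

$$\xi_{2m}=\eta^{2m}\xi_0+\sum_{l=1}^{2m}\eta^{2m-l}G_l=\eta^{2m}\xi_0+A(\alpha)+B(\beta), \tag{10}$$

where $A$ and $B$ collect the odd and even terms. Let $K(w,\alpha,\beta)$ be the density of the triple with respect to the product of its three marginal laws.

Suppose that $|G_l|\le M$ for all $l$, with $M\ge1$. Then $|\xi_l|\le2M$ and $|\xi_l^2-G_l^2|\le6\eta M^2$. Given $\xi_0$, the density of $G$ is $\prod_l\phi(\xi_l)$, where $\phi$ is the standard normal density. The coordinates of $\alpha$ are independent, as are those of $\beta$. The marginal density of each $G_l$ is within a factor $e^{\eta^2M^2/2}$ of $\phi(G_l)$. Therefore

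$$|\log K|\le8m\eta M^2. \tag{11}$$

Since $16m\eta\le1/32$, it follows that under the product law

$$EK^2\le e^{1/32}+\sum_lEe^{G_l^2/32}\le4m.$$

*Step 2: a prior.* Draw $\alpha_1,\dots,\alpha_D$ and $\beta_1,\dots,\beta_D$ independently from their marginal laws. Define the design by

$$P(W=w,\ X_2=x_u,\ X_3=x_v)=\frac{K(w,\alpha_u,\beta_v)}{2D^2Z},$$

where $Z$ normalizes the probabilities. With $t=\gamma(D)/(4T)$, put

$$f^*(w,x_u,x_v)=t\{\eta^{2m}w+A(\alpha_u)+B(\beta_v)\}.$$

Let $\bar K$ be the average of $K$ over $w$. Then $Z=D^{-2}\sum_{u,v}\bar K(\alpha_u,\beta_v)$. The conditional mean of $\bar K$ given either argument is one, so the summands are uncorrelated. Thus $EZ=1$ and $\mathrm{Var}\,Z\le4m/D^2$.

Let $\mathcal E$ be the event that all coordinates of the $\alpha_u$ and $\beta_v$ are bounded by $T$, and that $|Z-1|\le1/(n\log n)$. Normal tail bounds and Chebyshev's inequality give $P(\mathcal E)\to1$.

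On $\mathcal E$, inequality (11) gives $|\log K|\le\delta/4$. For large $n$, the design density with respect to the uniform law is then within $\delta$ of one, which implies (6). Also $|A|,|B|\le2T$, so both nuisance components of $f^*$ are restrictions of members of $F$.

*Step 3: the sample forms small trees.* Regard observation $i$ as an edge $(u_i,v_i)$ of a bipartite multigraph. Let $\mathcal T$ be the event that this graph is a forest with at most $m$ edges in each tree.

On $\mathcal E$, each pair $(u,v)$ has probability at most $2/D^2$. The expected number of cycles, including double edges, is at most

$$\sum_{k\ge1}(2n/D)^{2k}=o(1).$$

A connected piece with more than $m$ edges contains an ordered list of $m+1$ edges, each after the first meeting an earlier one. The expected number of such lists is at most $n(4mn/D)^m\le1/n$. Hence $P(\mathcal E\cap\mathcal T)\to1$.

Relative to the prior times uniform sampling, the joint law of the hidden variables and the predictors has density

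$$Z^{-n}\prod_{i=1}^nK(w_i,\alpha_{u_i},\beta_{v_i}).$$

Let $Q$ be the measure obtained by replacing $Z^{-n}$ with the indicator of $\mathcal T$. On a fixed forest, the product integrates to one, as is seen by removing leaves one at a time. So $Q$ has mass at most one. Since $Z^n=1+o(1)$ on $\mathcal E$, the measure $Q$ is within $o(1)$ of the joint law in total variation.

*Step 4: the two ends of the chain are independent.* Work under $Q$, and condition on the forest. Each edge carries a triple $(w_i,\alpha_{u_i},\beta_{v_i})$, and hence a chain $\xi^{(i)}$. Different trees are independent. Within a tree, a root edge has the law of $\xi$. Each further edge shares one vertex with a parent edge. Given the earlier edges, its chain has the law of $\xi$ conditioned on the shared value of $\alpha$ or $\beta$.

Conditioning on $\alpha$ leaves the blocks

$$\{0,1\},\ \{2,3\},\ \dots,\ \{2m-2,2m-1\},\ \{2m\}$$

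independent, and each pair is constrained only by its own $G_l$. Conditioning on $\beta$ does the same for the blocks $\{0\},\{1,2\},\dots,\{2m-1,2m\}$. We can therefore generate each block of a child from the same block of its parent and an independent random seed.

Every edge is at most $m-1$ steps from its root. It follows that all the variables $\xi_0^{(i)}$ depend only on root coordinates and seeds with indices in $\{0,\dots,m-1\}$. All the variables $\xi_{2m}^{(i)}$ depend only on those with indices in $\{m+1,\dots,2m\}$. These two vectors are therefore independent. The second is symmetric, because the construction is invariant under changing all signs.

The first vector is $(w_i)$. By (10), $t$ times the second is the vector of values of $f^*$. Under $Q$, the joint law of the predictors and these values is thus unchanged when $f^*$ is replaced by $-f^*$.

*Step 5: conclusion.* Add $t\eta^{2m}W$ and independent standard normal errors to the values of $f^*$ and of $-f^*$. Condition the prior on $\mathcal E$, which changes the laws by $o(1)$. We obtain two mixtures of admissible distributions at total variation distance $o(1)$. One has $\theta=0$ and the other has $\theta=2t\eta^{2m}$. For large $n$, no test has both error probabilities at most $1/4$, and so

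$$\rho_n\ge\gamma(D)\,\frac{\eta^{2m}}{2T}.$$

None of the $o(1)$ terms depends on $F$. Both $D/n$ and $2T\eta^{-2m}$ are at most $L_n$ for a suitable $C$. Since $\gamma$ is nonincreasing, the lower bound follows. ∎

### Proof of Corollary 1

By Theorem 4 and monotonicity of $\gamma$, the bound $\rho_n\le n^{-\tau+o(1)}$ is equivalent to $\gamma(n)\le n^{-\tau+o(1)}$.

Let $P$ be uniform on $2n$ points at which $F$ realizes $[-t,t]^{2n}$. A function equal to $t$ at the sampled points and $-t$ at the others has $P_ng-Pg\ge t$. Hence $\gamma(2n)\le U_n$, which gives one implication.

Conversely, suppose that $\gamma(n)=O(n^{-\tau'})$ for every $0<\tau'<\tau$. The covering bound above gives uniform entropy $O(t^{-1/\tau'}\log(2/t))$ at radius $t$. Dudley's entropy integral, truncated at $n^{-\tau'}$, then gives $U_n=O(n^{-\tau'}\log n)$. Let $\tau'$ increase to $\tau$. ∎

## References

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

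Blais, E., Ferreira Pinto Jr., R. and Harms, N. (2021). VC dimension and distribution-free sample-based testing. *Proceedings of STOC*.

Boeken, P., Skapinakis, E., Genin, K. and Mooij, J. M. (2026). Topological criteria for hypothesis testing with finite-precision measurements. Preprint.

Breiman, L. (1995). Better subset regression using the nonnegative garrote. *Technometrics*, 37.

Comminges, L. and Dalalyan, A. (2012). Tight conditions for consistency of variable selection in the context of high dimensionality. *Ann. Statist.*, 40.

Dembo, A. and Peres, Y. (1994). A topological criterion for hypothesis testing. *Ann. Statist.*, 22.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.*, 22.

Huang, J., Horowitz, J. L. and Wei, F. (2010). Variable selection in nonparametric additive models. *Ann. Statist.*, 38.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems*, 31.

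Le Cam, L. and Schwartz, L. (1960). A necessary and sufficient condition for the existence of consistent estimates. *Ann. Math. Statist.*, 31.

Leeb, H. and Pötscher, B. M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. *J. Econometrics*, 142.

Mendelson, S. (2015). Learning without concentration. *J. ACM*, 62.

Mendelson, S. and Vershynin, R. (2003). Entropy and the combinatorial dimension. *Invent. Math.*, 152.

Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *Ann. Statist.*, 18.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statist. Med.*, 16.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Statist.*, 3.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.*, 48.

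van Handel, R. (2013). The universal Glivenko–Cantelli property. *Probab. Theory Related Fields*, 155.

Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli*, 24.

Wahba, G. (1990). *Spline Models for Observational Data*. SIAM.

Wahl, M. (2014). Variable selection in high-dimensional additive models based on norms of projections. arXiv:1406.0052.

Yuan, M. (2007). Nonnegative garrote component selection in functional ANOVA models. *Proceedings of AISTATS*.

Zhang, J., Jeng, X. J. and Liu, H. (2008). Some two-step procedures for variable selection in high-dimensional linear regression. arXiv:0810.1644.

Zou, H. (2006). The adaptive lasso and its oracle properties. *J. Amer. Statist. Assoc.*, 101.
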